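\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\u{\mathbf{u}}
\def\v{\mathbf{v}}
\def\g{\mathbf{g}}
\def\q{\mathbf{q}}
\def\e{\mathbf{e}}
\def\E{\mathbf{E}}
\def\dist{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Projection-Free Method Adapts to the Error Bound Condition\\ at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An error bound with exponent $\theta<1$ is known to give the Frank-Wolfe (FW) method a complexity of $O(1/\epsilon^{1-\theta})$ over a strongly convex set. Recent work has found the best possible complexity for strongly convex objectives, but it does not cover error bounds. We determine this complexity in Euclidean space for every $\theta\in[0,1/2]$. Counting gradient evaluations and linear optimizations together, it is $\Theta(1/\epsilon^{\max(1/2-\theta,\,1/4)})$, and one method attains it with no knowledge of the error bound. When the error bound is known, the two kinds of oracle calls can be made optimal in number simultaneously. For $\theta>1/2$ we show that the FW method itself converges superlinearly. As an application, least squares over a strongly convex set can be solved at the rate $O(1/t^4)$ whatever the rank of the data matrix. The earlier theorem gives $O(1/t^{4/3})$ for this class.
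\end{abstract}

\section{Introduction}
We study the problem
\begin{align}\label{eqn:opt}
f_*=\min_{\x\in\Omega}f(\x),
\end{align}
where $\Omega$ is a compact, strongly convex subset of a finite-dimensional Euclidean space $\E$, and $f:\E\to\mathbb R$ is convex and $L_f$-smooth, i.e., its gradient is $L_f$-Lipschitz. We write $\Omega_*$ for the set of minimizers, $D>0$ for the diameter of $\Omega$, and $B(\x,r)$ for a closed ball. A method learns about the problem through two oracles. A \emph{first-order (FO) call} returns $f(\x)$ and $\nabla f(\x)$. A \emph{linear optimization (LO) call} returns a point $\y(\u)\in\arg\max_{\y\in\Omega}\ip{\u}{\y}$, and hence the support function $\sigma(\u)=\ip{\u}{\y(\u)}$. We ask how many calls are needed when $f$ satisfies an error bound.

The FW method \citep{fw56,lp66} makes one LO call per iteration. It sets $\y_t=\y(-\nabla f(\x_t))$ and $\x_{t+1}=\x_t+\eta_t(\y_t-\x_t)$, where $\eta_t\in[0,1]$ minimizes either $f$ (line search) or its quadratic upper bound (short step). Its general rate is $O(1/t)$, and \citet{gh15} obtained $O(1/t^2)$ when $f$ and $\Omega$ are both strongly convex. \citet{xy18} replaced strong convexity of $f$ by an error bound with exponent $\theta$. They proved the rate $O(1/t^{1/(1-\theta)})$ for $\theta<1$ and a linear rate for $\theta=1$. Later work extended this theorem to uniformly convex sets \citep{kdp21}, affine invariant conditions \citep{pena23} and local conditions \citep{pok26a}, with the same exponent for strongly convex sets. A variant based on the squared gauge of $\Omega$ was proposed to obtain $O(1/t^2)$ with no growth condition \citep{allw18,wa18}.

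The work closest to ours treats strongly convex objectives. \citet{halbey26} showed that the FW method can have error $\Omega(1/t^2)$ on a Euclidean ball under either step rule. Other methods do better. \citet{gl26} proved that $1/t^4$ is the optimal rate for perfectly conditioned quadratics, and \citet{pok26b} proved this for all smooth strongly convex objectives. His method solves a projection problem for each gradient step. This is affordable because strong convexity keeps the number of gradient steps logarithmic. Under an error bound with $\theta<1/2$ that number is polynomial, and the two costs multiply.

We show that the two costs can be made to add. The resulting numbers of oracle calls for accuracy $\epsilon$ are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
exponent & \citet{xy18} & this paper & \\
\hline
$0\le\theta\le1/4$ & $O(1/\epsilon^{1-\theta})$ & $\Theta(1/\epsilon^{1/2-\theta})$ & Theorems \ref{thm:main} and \ref{thm:lower}\\
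$1/4\le\theta\le1/2$ & $O(1/\epsilon^{1-\theta})$ & $\Theta(1/\epsilon^{1/4})$ & Theorems \ref{thm:main} and \ref{thm:lower}\\
$1/2<\theta<1$ & $O(1/\epsilon^{1-\theta})$ & $O(\log\log(1/\epsilon))$ & Theorem \ref{thm:super}\\
\hline
\end{tabular}
\end{center}
The first row equals the complexity of restarted accelerated gradient methods that have exact projections onto $\Omega$ \citep{nn85,rd20}. The first two rows are attained by Algorithm~\ref{alg:main}, which uses $L_f$ and the strong convexity constant of $\Omega$ but nothing about the error bound. A new algorithm is necessary for $0<\theta\le1/2$, because the example of \citet{halbey26} satisfies the error bound for all these $\theta$.

Our setting is that of \citet{gl26} and \citet{pok26b}, and it is narrower than that of \citet{xy18} in two respects. First, we evaluate $f$ at points outside $\Omega$, so we assume smoothness on all of $\E$. The iterates we return are feasible. Second, the norm is Euclidean. The exponents carry over to any other norm on $\E$, but the constants may then depend on the dimension.

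The two conditions on the problem are defined as follows.
\begin{definition}[H\"olderian error bound (HEB)]
Problem \eqref{eqn:opt} satisfies the HEB with exponent $\theta\in[0,1]$ and constant $c>0$ if $\dist(\x,\Omega_*)\le c(f(\x)-f_*)^\theta$ for all $\x\in\Omega$.
\end{definition}
\begin{definition}\label{def:sc}
The set $\Omega$ is $\alpha$-strongly convex, for $\alpha>0$, if for all $\x,\y\in\Omega$ and $\gamma\in[0,1]$ it contains the ball with center $\gamma\x+(1-\gamma)\y$ and radius $\gamma(1-\gamma)\frac\alpha2\|\x-\y\|^2$.
\end{definition}
\noindent{\bf Remark.} Since $\dist(\x,\Omega_*)\le D$, the HEB with $(\theta,c)$ implies the HEB with any smaller exponent $\theta'$ and the constant $c^{\theta'/\theta}D^{1-\theta'/\theta}$.

\begin{algorithm}[t]
\caption{Adaptive projection-free method}\label{alg:main}
\begin{algorithmic}
\STATE Choose the origin and compute $\rho,R,\chi$ as in Lemma \ref{lem:geo}
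\STATE Set $M=2^{14}L_f\chi^4/\alpha^2$, $\ \tau_0=M$, $\ \x_0=\y(-\nabla f(0))$
\FOR{$j=0,1,\ldots$}
\STATE Set $N_j=2^{\lfloor j/210\rfloor}$ and call $\textsc{Descent}(\x_j,\tau_j,N_j,N_j)$ (Algorithm \ref{alg:descent})
\STATE If it returns a point $\x$, set $\x_{j+1}=\x$ and $\tau_{j+1}=2\tau_j$
\STATE If it fails, set $\x_{j+1}=\x_j$ and $\tau_{j+1}=\max\{\tau_j/2,\ M/N_j^4\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Adaptive Convergence at the Optimal Rate}
Most of this section builds the procedure \textsc{Descent}, which tries to lower the objective by a given amount $\tau$. It runs two accelerated methods against each other, one on $f$ and one on $\sigma$. The difficulty is that $\sigma$ is not smooth at the origin, which matters when $\nabla f$ is small. In that case we work with the smooth function $\sigma^2$ and search for a scalar multiplier by bisection. Throughout this section, up to the end of the proof of Theorem~\ref{thm:sep}, $O(\cdot)$ in statements and proofs hides only absolute constants.

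The first lemma collects geometric facts. Part (a) is standard, and part (b) follows \citet[Lemma 2.3]{pok26b}. Part (c) is a dual form of the strong convexity of the squared gauge used by \citet{allw18}.

\begin{lemma}\label{lem:geo}
(a) For $\x\in\Omega$ and $\u,\u'\in\E$ with $\u\ne0$,
\begin{align}\label{eqn:scaling}
\ip{\u}{\y(\u)-\x}\ge\frac\alpha2\|\u\|\,\|\y(\u)-\x\|^2,
\qquad
\|\y(\u)-\y(\u')\|\le\frac{2\|\u-\u'\|}{\alpha(\|\u\|+\|\u'\|)}.
\end{align}
(b) Two LO calls give a point, which we take as the origin, and radii $\rho,R$ such that
\[
B(0,\rho)\subseteq\Omega\subseteq B(0,R),\qquad R\le2/\alpha,\qquad 4\le\chi:=R/\rho\le91/(\alpha D)^3.
\]
(c) With this origin, $\sigma^2/2$ is convex and $(3R/\alpha)$-smooth, with gradient $\sigma(\u)\y(\u)$.
\end{lemma}
\begin{proof}
(a) Let $\y=\y(\u)$. Maximizing $\ip{\u}{\cdot}$ over the ball in Definition~\ref{def:sc} gives $\gamma\ip{\u}{\y-\x}\ge\gamma(1-\gamma)\frac\alpha2\|\u\|\|\y-\x\|^2$. Divide by $\gamma$ and let $\gamma\to0$. For the second inequality, add the first one for $(\u,\y(\u'))$ and for $(\u',\y(\u))$, and apply Cauchy-Schwarz.

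(b) Fix a unit vector $\e$, and let $\y_\pm=\y(\pm\e)$ and $d=\|\y_+-\y_-\|$. The ball of radius $\rho=\alpha d^2/8$ around the midpoint of $\y_\pm$ lies in $\Omega$. By (a), every $\x\in\Omega$ satisfies $\frac\alpha2\|\x-\y_\pm\|^2\le\ip{\e}{\y_+-\y_-}\le d$. So $\x$ is within $R=\sqrt{2d/\alpha}$ of the midpoint. The choice $\x=\y_\mp$ gives $d\le2/\alpha$. Also $d\ge\alpha D^2/4$, because $\Omega$ contains a ball of radius $\alpha D^2/8$. The claims follow from $\chi=8\sqrt2(\alpha d)^{-3/2}$.

(c) The function $\sigma$ is convex, nonnegative and $R$-Lipschitz. By (a) it has gradient $\y(\u)$ at $\u\neq0$. This gives the formula for the gradient, which also holds at $0$. For $\|\u\|\le\|\u'\|$,
\[
\|\sigma(\u)\y(\u)-\sigma(\u')\y(\u')\|\le R\|\u\|\|\y(\u)-\y(\u')\|+R^2\|\u-\u'\|\le(R/\alpha+R^2)\|\u-\u'\|.\qedhere
\]
\end{proof}

Next we describe an accelerated scheme that reacts to $n$ external inputs while evaluating only $m$ gradients, where $m$ divides $n$. It is a form of the gradient sliding technique of \citet{lan16}.

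Let $G$ be convex and $\beta$-smooth on a ball $Z=B(\z_0,r_Z)$, and put $\gamma=4\beta/m^2$. Give step $k=1,\ldots,n$ the weight $b_k=(2k-1)/n^2$, and split the steps into consecutive blocks $I_1,\ldots,I_m$ of equal length. Then $I_i$ has weight $\omega_i=(2i-1)/m^2$, and the first $i$ blocks have weight $A_i=i^2/m^2$. At step $k$ the scheme takes an input $\q^k\in\E$ and produces an output $\z^k\in Z$. Let $\z_i$ be the last output of $I_i$. Let $\hat\z_i$ and $\bar\z_i$ be the weighted means of the outputs over $I_i$ and over $I_1\cup\dots\cup I_i$, with $\bar\z_0=\z_0$. At the start of block $i$ the scheme computes the linearization $\ell_i$ of $G$ at
\[
\tilde\z_i=(A_{i-1}\bar\z_{i-1}+\omega_i\z_{i-1})/A_i.
\]
For $k\in I_i$ it outputs
\begin{align}\label{eqn:step}
\z^k=\Pi_Z\Big(\z_{i-1}-\frac{\omega_i}{\gamma}\big(\nabla G(\tilde\z_i)+\hat\q^k\big)\Big),
\end{align}
where $\Pi_Z$ is the projection onto $Z$ and $\hat\q^k$ is the weighted mean of the inputs $\q^j$ with $j\in I_i$, $j\le k$.

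\begin{lemma}\label{lem:slide}
Let $\ell=\sum_i\omega_i\ell_i$, so that $\ell\le G$ on $Z$. For any inputs and any $\z\in Z$,
\[
G(\bar\z_m)+\sum_{k=1}^nb_k\ip{\q^k}{\z^k-\z}\le\ell(\z)+\frac{2\beta r_Z^2}{m^2}.
\]
\end{lemma}
\begin{proof}
Fix $i$. All sums below run over $I_i$. Put $Q_k(\z)=\ell_i(\z)+\ip{\q^k}{\z}+\frac{\gamma}{2\omega_i}\|\z-\z_{i-1}\|^2$. By \eqref{eqn:step}, $\z^k$ minimizes $\sum_{j\le k}b_jQ_j$ over $Z$. Induction on $k$ gives $\sum_{j\le k}b_jQ_j(\z^j)\le\sum_{j\le k}b_jQ_j(\z^k)$, which is the be-the-leader inequality of \citet{kv05}. The full sum $\sum b_kQ_k$ is $\gamma$-strongly convex with minimizer $\z_i$, so
\[
\sum b_kQ_k(\z^k)\le\sum b_kQ_k(\z)-\frac\gamma2\|\z-\z_i\|^2.
\]
By Jensen's inequality,
\[
\omega_i\ell_i(\hat\z_i)+\frac\gamma2\|\hat\z_i-\z_{i-1}\|^2+\sum b_k\ip{\q^k}{\z^k-\z}
\le\omega_i\ell_i(\z)+\frac\gamma2\big(\|\z-\z_{i-1}\|^2-\|\z-\z_i\|^2\big).
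\]
We have $\bar\z_i-\tilde\z_i=\frac{\omega_i}{A_i}(\hat\z_i-\z_{i-1})$ and $\beta\omega_i^2/A_i\le\gamma$. Smoothness and convexity therefore give
\[
A_iG(\bar\z_i)\le A_{i-1}G(\bar\z_{i-1})+\omega_i\ell_i(\hat\z_i)+\frac\gamma2\|\hat\z_i-\z_{i-1}\|^2.
\]
Combine the last two inequalities and sum over $i$, using $A_m=1$.
\end{proof}

Two copies of this scheme make a primal-dual method in the spirit of \citet{clo14}. We treat the coupling between them implicitly, so it adds nothing to the error.

\begin{lemma}\label{lem:pd}
Let $X$ and $U$ be balls of radii $r$ and $r_U$. Let $\psi$ be convex and $\beta$-smooth on $U$, and put $\varphi(\x)=\max_{\u\in U}\{\ip{\u}{\x}-\psi(\u)\}$. Let $m_1,m_2$ be powers of two. From $m_1$ linearizations of $f$ and $m_2$ linearizations of $\psi$, one can compute a point $\z\in X$ and a convex combination $\ell$ of the linearizations of $\psi$ such that
\[
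f(\z)+\varphi(\z)\le f(\z)+\max_{\u\in U}\{\ip{\u}{\z}-\ell(\u)\}\le\min_X(f+\varphi)+\frac{2L_fr^2}{m_1^2}+\frac{2\beta r_U^2}{m_2^2}.
\]
\end{lemma}
\begin{proof}
Let $n=\max\{m_1,m_2\}$. Run the scheme for $f$ on $X$ with $m_1$ blocks and outputs $\z^k$, and for $\psi$ on $U$ with $m_2$ blocks and outputs $\u^k$. At step $k$, the input of the first copy is $\u^k$ and the input of the second is $-\z^k$. The two updates \eqref{eqn:step} take the form
\[
\z^k=\Pi_X(\z'-\eta_1\u^k),\qquad\u^k=\Pi_U(\u'+\eta_2\z^k),
\]
with known $\z',\u'$ and $\eta_1,\eta_2>0$. These equations characterize the saddle point of $\frac1{2\eta_1}\|\z-\z'\|^2+\ip{\u}{\z}-\frac1{2\eta_2}\|\u-\u'\|^2$ on $X\times U$, which exists and is unique. Finding it needs no oracle call. (After both balls are centered, symmetry confines it to the span of the two linear coefficients, so this is a planar problem.)

Let $\z$ and $\bar\u$ be the weighted means of all outputs of the two copies. Add the two inequalities of Lemma~\ref{lem:slide}. The terms $\ip{\u^k}{\z^k}$ cancel, and for all $\x\in X$ and $\u\in U$,
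\[
f(\z)+\ip{\u}{\z}-\ell(\u)\le f(\x)+\ip{\bar\u}{\x}-\psi(\bar\u)+\frac{2L_fr^2}{m_1^2}+\frac{2\beta r_U^2}{m_2^2}.
\]
Finally, $\ip{\bar\u}{\x}-\psi(\bar\u)\le\varphi(\x)$ and $\ell\le\psi$.
\end{proof}

We now fix the arguments of $\textsc{Descent}(\w,\tau,N_f,N_\Omega)$. They are a point $\w\in\Omega$, a number $\tau>0$, and two powers of two, $N_f$ and $N_\Omega$, which set the budgets of FO and LO calls. With $M$ as in Algorithm~\ref{alg:main}, we require
\begin{align}\label{eqn:req}
\tau\ge M/N_\Omega^4,\qquad N_f\ge\min\{N_\Omega,\log_2\chi\}.
\end{align}
We use the notation
\begin{gather*}
\g=\nabla f(\w),\qquad\delta=\sqrt{\tau/L_f},\qquad s=L_f\delta,\qquad r=N_f\delta/2,\qquad X=B(\w,r),\\
\bar f=f(\w)-2\tau,\qquad\bar\lambda=5Rs,\qquad N=\min\{N_f,N_\Omega\}.
\end{gather*}
Then $s\delta=\tau$, and
\begin{align}\label{eqn:budget}
\frac{2L_fr^2}{N_f^2}=\frac\tau2,\qquad\delta\ge\frac{128\chi^2}{\alpha N_\Omega^2},\qquad\frac{\chi^2s}{\alpha N_\Omega^2}\le\frac{\tau}{128}.
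\end{align}
The next lemma turns a good point that may be infeasible into a feasible one.

\begin{lemma}\label{lem:round}
For $\z\in\E$ and $\v\in\Omega$, let $\textsc{Round}(\z,\v)=\w+\eta(\v-\w)\in\Omega$, where $\eta=\min\{1/2,\delta/\|\v-\z\|\}$. If
\begin{align}\label{eqn:round}
f(\z)+\ip{\g}{\v-\z}+2s\|\v-\z\|\le\bar f,
\end{align}
then $f(\textsc{Round}(\z,\v))\le f(\w)-\tau$.
\end{lemma}
\begin{proof}
Let $\e=\v-\z$. The point equals $\eta\z+(1-\eta)(\w+\frac{\eta}{1-\eta}\e)$. By convexity, smoothness and $\eta\le1/2$, its value is at most
\[
f(\w)+\eta\big(f(\z)-f(\w)+\ip{\g}{\e}\big)+L_f\eta^2\|\e\|^2\le f(\w)-2\eta\tau-s\eta\|\e\|.
\]
Here we used \eqref{eqn:round} and $L_f\eta\|\e\|\le s$. Either $\eta=1/2$ or $\eta\|\e\|=\delta$, and in both cases the claim follows.
\end{proof}

When $\g$ is small, we describe $\Omega$ by the constraint function
\[
\phi(\x)=\max_{\|\u\|\le1/\rho}\Big\{\ip{\u}{\x}-\frac12\sigma(\u)^2-\frac12\Big\}.
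\]
It is convex, $(1/\rho)$-Lipschitz and at least $-1/2$. It is nonpositive on $\Omega$, because $\sigma\le(\sigma^2+1)/2$. Conversely,
\begin{align}\label{eqn:feas}
a\ge0\ \text{ and }\ \phi(\z)\le a\quad\Longrightarrow\quad\z/(1+a)\in\Omega.
\end{align}
Indeed, $\sigma(\u)\ge\rho\|\u\|$, so any $\u\ne0$ can be scaled to have $\sigma(\u)=1$, and then $\|\u\|\le1/\rho$. Thus $\ip{\u}{\z}\le(1+a)\sigma(\u)$ for all $\u$, which proves \eqref{eqn:feas}.

\begin{lemma}\label{lem:pair}
Let $\lambda\in[0,\bar\lambda]$ and $\nu\in\{1,2,4,\ldots,N\}$. With $O(\nu N_f/N)$ FO calls and $O(\nu N_\Omega/N)$ LO calls, one can compute $\z\in X$, the value $f(\z)$, and a number $a$ such that $\phi(\z)\le a\le r/\rho$ and
\begin{align}\label{eqn:pair}
f(\z)+\lambda a\le\min_X(f+\lambda\phi)+\tau N^2/\nu^2.
\end{align}
\end{lemma}
\begin{proof}
Put $m_1=\nu N_f/N$, $m_2=\nu N_\Omega/N$ and $\zeta=6R/(\alpha\rho^2m_2^2)$. Apply Lemma~\ref{lem:pd} with $U=B(0,\lambda/\rho)$ and $\psi=\sigma^2/(2\lambda)+\lambda/2$, or with $\psi=0$ if $\lambda=0$. Then $\varphi=\lambda\phi$. By Lemma~\ref{lem:geo}(c), we obtain $\z\in X$ with
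\[
f(\z)+\lambda\phi(\z)\le\min_X(f+\lambda\phi)+2L_fr^2/m_1^2+\lambda\zeta.
\]
Next apply Lemma~\ref{lem:slide} to $G(\u)=\frac12\sigma(\u)^2+\frac12-\ip{\u}{\z}$ on $B(0,1/\rho)$, with $m=n=m_2$ and zero inputs. This gives $\bar\u$ with $\phi(\z)-\zeta\le-G(\bar\u)\le\phi(\z)$. Set $a=\min\{r/\rho,\ \zeta-G(\bar\u)\}$. Since $\phi(\z)\le\phi(\w)+r/\rho\le r/\rho$, we have $\phi(\z)\le a\le\phi(\z)+\zeta$. By \eqref{eqn:budget}, the total error is at most
\[
\frac{2L_fr^2}{m_1^2}+2\bar\lambda\zeta=\frac{N^2}{\nu^2}\Big(\frac\tau2+\frac{60\chi^2s}{\alpha N_\Omega^2}\Big)\le\frac{\tau N^2}{\nu^2}.\qedhere
\]
\end{proof}

Let $\textsc{Probe}(\lambda)$ apply Lemma~\ref{lem:pair} with $\nu=1,2,4,\ldots,N$ in turn and return the first pair $(\z,a)$ with $f(\z)+\lambda a\le\bar f$. If there is no such pair, the whole call of \textsc{Descent} fails. The complete procedure is Algorithm~\ref{alg:descent}. Bisection on a multiplier is a familiar device for a single constraint (see, e.g., \citealp{xu22}), and it normally costs a logarithmic factor. Stopping each probe at the level $\bar f$ removes that factor.

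\begin{algorithm}[t]
\caption{$\textsc{Descent}(\w,\tau,N_f,N_\Omega)$}\label{alg:descent}
\begin{algorithmic}[1]
\IF{$\|\g\|\ge3s$}
\STATE Get $\z,\ell$ from Lemma \ref{lem:pd} with $\psi=\sigma$, $U=B(-\g,2s)$, $m_1=N_f$, $m_2=N_\Omega$
\STATE Set $\x=\textsc{Round}(\z,\nabla\ell)$. Return $\x$ if $f(\x)\le f(\w)-\tau$, and fail otherwise
\ENDIF
\STATE Set $\lambda'=0$ and $(\z',a')=\textsc{Probe}(\lambda')$. If $a'\le0$, return $\z'$\label{line:left}
\STATE Set $\lambda''=\bar\lambda$ and $(\z'',a'')=\textsc{Probe}(\lambda'')$. If $a''\ge0$, return $\textsc{Round}(\z'',\z''/(1+a''))$\label{line:right}
\LOOP
\STATE Choose $\eta\in[0,1]$ with $\eta a'+(1-\eta)a''=0$
\STATE If $\eta f(\z')+(1-\eta)f(\z'')\le f(\w)-\tau$, return $\eta\z'+(1-\eta)\z''$\label{line:test}
\STATE Set $\lambda=(\lambda'+\lambda'')/2$ and $(\z,a)=\textsc{Probe}(\lambda)$
\STATE Let $(\lambda,\z,a)$ replace $(\lambda',\z',a')$ if $a>0$, and $(\lambda'',\z'',a'')$ otherwise
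\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:descent}
Under \eqref{eqn:req}, \textsc{Descent} makes $O(N_f)$ FO calls and $O(N_\Omega)$ LO calls. It either fails or returns $\x\in\Omega$ with $f(\x)\le f(\w)-\tau$. It does not fail if
\begin{align}\label{eqn:witness}
\min_{X\cap\Omega}f\le f(\w)-3\tau.
\end{align}
\end{lemma}
\begin{proof}
\emph{Large gradient.} Suppose $\|\g\|\ge3s$. All points of $U$ have norm at least $s$, so $\sigma$ is $1/(\alpha s)$-smooth on $U$ by \eqref{eqn:scaling}. The linearization of $\sigma$ at $\u$ is $\ip{\cdot}{\y(\u)}$. Hence $\ell=\ip{\cdot}{\v}$ with $\v=\nabla\ell\in\Omega$, and
\[
\max_{\u\in U}\{\ip{\u}{\z}-\ell(\u)\}=\ip{\g}{\v-\z}+2s\|\v-\z\|.
\]
We have $\varphi\le0$ on $\Omega$, and the error in Lemma~\ref{lem:pd} is $\tau/2+8s/(\alpha N_\Omega^2)\le\tau$. So \eqref{eqn:witness} implies \eqref{eqn:round}, and Lemma~\ref{lem:round} shows that the call does not fail. The other claims are immediate.

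\emph{Small gradient: correctness.} Suppose $\|\g\|<3s$. Under \eqref{eqn:witness} we have $\min_X(f+\lambda\phi)\le\bar f-\tau$ for all $\lambda\ge0$. By \eqref{eqn:pair} with $\nu=N$, no probe fails.

Now consider the returned point, without assuming \eqref{eqn:witness}. In lines \ref{line:left} and \ref{line:test} it has $\phi\le0$ and $f\le f(\w)-\tau$ by convexity, and it is feasible by \eqref{eqn:feas}. In line \ref{line:right}, the point $\v=\z''/(1+a'')$ is feasible and $\|\v-\z''\|=a''\|\v\|\le a''R$. The left side of \eqref{eqn:round} is then at most $f(\z'')+5sRa''=f(\z'')+\bar\lambda a''\le\bar f$, so Lemma~\ref{lem:round} applies.

\emph{Small gradient: cost.} Call the last $\nu$ used by a probe its effort. By Lemma~\ref{lem:pair}, it suffices to show that the efforts sum to $O(N)$. This is clear if there are at most two probes.

Otherwise, consider an interval $[\lambda',\lambda'']$ at which the test in line \ref{line:test} is not passed, and let $\Delta=2^{-J}\bar\lambda$ be its length. Define the affine functions
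\[
P'(\lambda)=f(\z')+\lambda a',\qquad P''(\lambda)=f(\z'')+\lambda a''.
\]
We know that $P'(\lambda')\le\bar f$ and $P''(\lambda'')\le\bar f$, while $\eta P'+(1-\eta)P''$ is a constant larger than $\bar f+\tau$. Therefore $P'(\lambda'')>\bar f+\tau$ and $P''(\lambda')>\bar f+\tau$, which gives
\begin{align}\label{eqn:slopes}
a'>\tau/\Delta,\qquad a''<-\tau/\Delta.
\end{align}
Since $a'\le r/\rho$ and $a''\ge-1/2$, it follows from \eqref{eqn:budget} and $R\le 2/\alpha$ that
\[
2^J<\frac{5R}{\delta}\min\Big\{\frac r\rho,\frac12\Big\}\le\min\{3\chi N_f,\ N_\Omega^2\}.
\]
If $N=N_\Omega$, the second bound gives $J=O(N)$. If $N=N_f<N_\Omega$, then $\log_2\chi\le N$ by \eqref{eqn:req}, and the first bound gives $J=O(N)$. So the loop ends, and there are $O(N)$ probes.

Now take the last such interval. Exactly one probe comes after it, and every earlier probe was made at a current or former endpoint. List the left endpoints backwards in time as $\lambda'=\lambda_0>\lambda_1>\cdots$. The differences $\lambda_{i-1}-\lambda_i$ are distinct numbers of the form $2^k\Delta$ with $k\ge0$, so $\lambda'-\lambda_i\ge(2^i-1)\Delta$. Since $\z'\in X$, \eqref{eqn:slopes} yields
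\[
\min_X(f+\lambda_i\phi)\le P'(\lambda_i)\le\bar f-(2^i-1)\tau.
\]
By \eqref{eqn:pair}, the probe at $\lambda_i$ with $i\ge1$ had effort at most $1+2N/\sqrt{2^i-1}$. The same argument with $\z''$ applies to the right endpoints. The three remaining probes have effort at most $N$ each. As $\sum_{i\ge1}(2^i-1)^{-1/2}$ converges, the total effort is $O(N)$.
\end{proof}

We can now prove the main theorem. Driving a method by a target decrease is an idea of \citet{rg22}, who run many targets in parallel. Algorithm~\ref{alg:main} adjusts a single target.

\begin{thm}\label{thm:main}
Assume the HEB with $\theta\in[0,1/3]$, and let $\widehat\x_t$ be the latest iterate of Algorithm~\ref{alg:main} after a total of $t\ge4$ FO and LO calls. Then $\widehat\x_t\in\Omega$ and, for an absolute constant $C$,
\[
f(\widehat\x_t)-f_*\le C\left[\Big(\frac{L_fc^2}{t^2}\Big)^{\frac1{1-2\theta}}+\frac{L_f\chi^4}{\alpha^2t^4}\right].
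\]
For $\theta>1/3$, the same bound holds with $(\theta,c)$ replaced by $(1/3,\ c^{1/(3\theta)}D^{1-1/(3\theta)})$.
\end{thm}
\noindent{\bf Remark.} For fixed problem constants, the rate is $1/t^{2/(1-2\theta)}$ when $\theta\le1/4$ and $1/t^4$ when $\theta\ge1/4$. The complexity is therefore of order $1/\epsilon^{\max(1/2-\theta,\,1/4)}$, in every dimension. The numerical constants are large, and we have not tried to reduce them.

\begin{proof}
The last sentence of the theorem follows from the remark after Definition~\ref{def:sc}, so let $\theta\le1/3$. By induction $\tau_j\ge M/N_j^4$, and \eqref{eqn:req} holds in every round. The sequence $h_j=f(\x_j)-f_*$ is nonincreasing. By smoothness and the choice of $\x_0$,
\begin{align}\label{eqn:init}
h_0\le L_fR^2/2\le2L_f/\alpha^2\le M.
\end{align}
Define
\[
E(t)=\Big(\frac{12L_fc^2}{t^2}\Big)^{\frac1{1-2\theta}}+\frac M{t^4},\qquad E_j=E(2^{j/210-1}),\qquad\xi_j=\min\{h_j,\ h_j^2/E_j\}.
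\]
Then $E_j\ge E(N_j)$. Both terms of $E$ decay with exponent at most $6$, so $E_{j+1}\ge2^{-1/35}E_j\ge0.98E_j$. In particular, $\xi_{j+1}\le2\xi_j$.

First we show that a failure in round $j$ implies $\tau_j\ge\xi_j/3$. This is clear if $h_j<3\tau_j$. Otherwise, move from $\x_j$ toward its nearest minimizer by the fraction $3\tau_j/h_j$. The resulting point is feasible and has value at most $f(\x_j)-3\tau_j$. By Lemma~\ref{lem:descent} it lies outside $X$, so
\[
\frac{3\tau_j}{h_j}\,ch_j^\theta>\frac{N_j}2\sqrt{\tau_j/L_f}.
\]
Squaring gives $h_j^2<3\tau_j(12L_fc^2/N_j^2)h_j^{2\theta}\le3\tau_jE_j^{1-2\theta}h_j^{2\theta}\le3\tau_j\max\{h_j,E_j\}$, as claimed.

Next, $\tau_j\ge\xi_j/12$ for all $j$. This holds for $j=0$ by \eqref{eqn:init}. After a success, $\tau_{j+1}=2\tau_j\ge\xi_j/6$. After a failure, $\tau_{j+1}\ge\tau_j/2\ge\xi_j/6$. In both cases $\tau_{j+1}\ge\xi_{j+1}/12$.

Let $V_j=h_j+\tau_j/2$. A success lowers $V_j$ by at least $\tau_j/2$, and a failure does not raise it. We prove $V_j\le26E_j$ by induction. The base case holds because $V_0\le3M/2$ and $E_0\ge16M$. If $V_j<25E_j$, then $V_{j+1}<25E_j\le26E_{j+1}$.

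Suppose instead that $V_j\ge25E_j$. Then $\tau_j\ge2V_j/25$: this follows from $\tau_j\ge h_j/12$ when $h_j\ge E_j$, and from $\tau_j/2\ge V_j-E_j$ when $h_j<E_j$. Hence $\tau_j\ge2E_j\ge2M/N_j^4$, so a failure halves $\tau_j$. Whatever the outcome of the round,
\[
V_{j+1}\le V_j-\tau_j/4\le0.98V_j\le26E_{j+1}.
\]

Finally, the initialization takes four calls. If $\widehat\x_t=\x_j$, then round $j$ is not yet complete, and $t\le4+O(\sum_{i\le j}N_i)\le C_12^{j/210-1}$ for an absolute constant $C_1\ge1$. Thus $h_j\le26E(t/C_1)\le26C_1^6E(t)$.
\end{proof}

If the error bound is known, the two budgets can be set separately.

\begin{thm}\label{thm:sep}
Assume the HEB with known $\theta\in[0,1/2]$ and $c$. Let $0<\epsilon\le L_f/\alpha^2$ and $K=\lceil\log_2(2L_f/(\alpha^2\epsilon))\rceil$. A point $\x\in\Omega$ with $f(\x)-f_*\le\epsilon$ can be found with
\[
O\Big(\chi\Big(\frac{L_f}{\alpha^2\epsilon}\Big)^{1/4}\Big)\ \text{LO calls}\quad\text{and}\quad
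O\Big(\frac{c\sqrt{L_f}}{\epsilon^{1/2-\theta}}\min\Big\{K,\frac1{1-2\theta}\Big\}+K\log\chi\Big)\ \text{FO calls}.
\]
\end{thm}
\noindent{\bf Remark.} A $\mu$-strongly convex $f$ has $\theta=1/2$ and $c=\sqrt{2/\mu}$. In this case the leading term in the best bound of \citet{pok26b} carries a factor $(L_f/\mu)^{3/8}$, and he leaves open whether that dependence is optimal. Theorem~\ref{thm:sep} removes the factor.

\begin{proof}
Start from $\x_0$ and let $H_k=2^{1-k}L_f/\alpha^2$. We arrange that stage $k=0,\ldots,K-1$ begins with error at most $H_k$, which holds for $k=0$ by \eqref{eqn:init}. In stage $k$, put $\tau=H_k/6$ and take the smallest powers of two with
\[
N_\Omega\ge(M/\tau)^{1/4},\qquad N_f\ge\max\big\{\log_2\chi,\ 2cH_k^\theta\sqrt{L_f/\tau}\big\}.
\]
Call \textsc{Descent} three times, each time from the current point. Since $r\ge cH_k^\theta$, the ball $X$ always contains a minimizer. So a failure means that the error is already below $3\tau=H_{k+1}$. Three successes also bring the error down to at most $H_{k+1}$. It remains to sum the costs in Lemma~\ref{lem:descent} over the stages, using $H_{K-1}>\epsilon\ge H_K$.
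\end{proof}

For $\theta>1/2$ no new algorithm is needed. The following argument is in the style of \citet{dunn79}, who proved linear convergence and finite termination when the linearization of $f$ at the solution grows quadratically and linearly, respectively. We treat the orders of growth between these two.

\begin{thm}\label{thm:super}
Assume the HEB with $\theta\in(1/2,1]$, and that $f$ is not constant on $\Omega$. Then the minimizer $\x_*$ is unique. For all large $t$, the FW method with line search or short steps satisfies
\[
\|\x_{t+1}-\x_*\|\le\big(2L_fc^{1/\theta}\|\x_t-\x_*\|\big)^{\theta/(1-\theta)}\quad\text{if }\theta<1,\qquad\x_{t+1}=\x_*\quad\text{if }\theta=1.
\]
\end{thm}
\noindent{\bf Remark.} Since $\theta/(1-\theta)>1$, each such problem is solved in $O(\log\log(1/\epsilon))$ iterations, with constants that depend on the problem. Alternating oracle calls between Algorithm~\ref{alg:main} and the short-step FW method, and keeping the better point, gives one method that attains every row of the table in Section 1.

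\begin{proof}
Let $\x_*$ be the projection onto $\Omega_*$ of some non-optimal feasible point. All points $\x$ on the segment between these two have the same projection. If $\g_*=\nabla f(\x_*)$ were zero, they would satisfy $\|\x-\x_*\|\le c(L_f\|\x-\x_*\|^2/2)^\theta$, which is false near $\x_*$. So $\g_*\ne0$ and $\x_*=\y(-\g_*)$. By \eqref{eqn:scaling}, $f(\x)-f_*\ge\frac\alpha2\|\g_*\|\|\x-\x_*\|^2$ on $\Omega$. Hence $\x_*$ is the only minimizer, and the standard $O(1/t)$ rate gives $\x_t\to\x_*$.

By \eqref{eqn:scaling} again, $\|\y_t-\x_*\|\le\frac{2L_f}{\alpha\|\g_*\|}\|\x_t-\x_*\|\to0$. Since $1/\theta<2$, for large $t$ we have
\begin{align*}
\frac12\Big(\frac{\|\y_t-\x_*\|}c\Big)^{1/\theta}&\le f(\y_t)-f_*-\frac{L_f}2\|\y_t-\x_*\|^2\le\ip{\g_*}{\y_t-\x_*}\\
&\le\ip{\g_*-\nabla f(\x_t)}{\y_t-\x_*}\le L_f\|\x_t-\x_*\|\,\|\y_t-\x_*\|.
\end{align*}
This proves both claims with $\y_t$ in place of $\x_{t+1}$. Moreover, $\|\y_t-\x_t\|$ is at most a constant times $\|\x_t-\x_*\|$, so for large $t$,
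\[
\ip{\nabla f(\x_t)}{\x_t-\y_t}\ge f(\x_t)-f_*\ge(\|\x_t-\x_*\|/c)^{1/\theta}\ge L_f\|\y_t-\x_t\|^2.
\]
Unless $\y_t=\x_t$, both $f$ and its quadratic upper bound then decrease strictly along the segment from $\x_t$ to $\y_t$. Thus $\x_{t+1}=\y_t$.
\end{proof}

\section{Lower Bounds}
We now show that the powers of $\epsilon$ in Theorems~\ref{thm:main} and~\ref{thm:sep} cannot be improved for any $\theta\in[0,1/2]$. We do not claim that the dependence on $\chi$ is optimal. Let $\mathcal P_\theta$ be the class of problems \eqref{eqn:opt}, in all dimensions, with $L_f=15$, $\alpha=1/2$ and $D=2$ that satisfy the HEB with exponent $\theta$ and $c=11$.

The bound on LO calls rests on the following result.
\begin{lemma}[{\citealp[Theorem 3.2]{pok26b}}]\label{lem:pok}
Let $T\ge0$, $0<\mu\le L_f$ and $0<\alpha D<2$. There are an $L_f$-smooth, $\mu$-strongly convex quadratic $f$ and a family of $\alpha$-strongly convex sets of diameter $D$ with the following property. Every method that knows $f$, makes at most $T$ oracle calls and returns a feasible point has, on some set in the family, expected error at least
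\[
c_0L_f\min\Big\{\frac{D^2}{(T+1)^2},\ \frac{(1-\alpha D/2)^3}{\alpha^2(T+1)^4}\Big\},
\]
where $c_0>0$ is an absolute constant.
\end{lemma}

The exponent for FO calls is classical in unconstrained optimization \citep{nn85}. We prove it within our class, using the smoothed maximum of \citet{gn15}.

\begin{thm}\label{thm:lower}
Let $\theta\in[0,1/2]$ and $T\ge1$, and consider a deterministic method that returns a feasible point.
\begin{itemize}
\item[(a)] If it makes at most $T$ LO calls, its error on some problem in $\mathcal P_\theta$ is at least $c_0/(T+1)^4$.
\item[(b)] If $\theta<1/2$ and it makes at most $T$ FO calls, its error on some problem in $\mathcal P_\theta$ is at least $\frac1{72}(T+1)^{-2/(1-2\theta)}$.
\end{itemize}
In each case the other oracle may be called any number of times.
\end{thm}
\begin{proof}
(a) Apply Lemma~\ref{lem:pok} with $\mu=L_f=15$, $\alpha=1/2$ and $D=2$. FO calls give no information, since $f$ is known. A feasible point with error $h$ is within $\min\{2,\sqrt{2h/15}\}\le2h^\theta$ of the minimizer, so these problems belong to $\mathcal P_\theta$.

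(b) Let $n=T+1$. Let $\e_1,\ldots,\e_n$ be the coordinate vectors of $\mathbb R^n$, with order and signs to be chosen. Define
\[
G(\y)=\max_i\Big\{\ip{\e_i}{\y}-\frac i{4n}\Big\},\qquad F(\x)=\min_\y\{G(\y)+6n\|\y-\x\|^2\}.
\]
Since $G$ is convex and $1$-Lipschitz, its Moreau envelope $F$ is convex, $1$-Lipschitz and $12n$-smooth, and $G-\frac1{24n}\le F\le G$. The minimum is attained within $\frac1{12n}$ of $\x$. Let $H(p)=\int_0^p\min\{1,\max\{0,v\}\}\,dv$ and
\[
f_0(\x)=H\big(F(\x)+\tfrac12\big)+n\dist\big(\x,B(0,\sqrt n)\big)^2.
\]
This function is nonnegative, convex and $15n$-smooth. Its zero set $Z$ contains $\x^\circ=-\sum_i\e_i$, where $F(\x^\circ)\le-1$.

Let $\x_1,\ldots,\x_T$ be the queries to $f_0$, and let $\x_n$ be the output. When $\x_k$ is presented, choose $\e_k$ to maximize $\ip{\e}{\x_k}$ among the signed vectors of the unused coordinates. For $i>k$ and $\|\y-\x_k\|\le\frac1{6n}$, we have $\ip{\e_i-\e_k}{\y}\le\frac{\sqrt2}{6n}<\frac1{4n}$, so the $i$th term of $G(\y)$ is inactive. Thus $f_0$ near $\x_k$ depends only on $\e_1,\ldots,\e_k$, and all answers are consistent with the final function. Since $\ip{\e_n}{\x_n}\ge0$, we get $F(\x_n)\ge-\frac14-\frac1{24}\ge-\frac13$. Therefore $f_0(\x_n)\ge H(1/6)=1/72$.

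Next we verify an error bound on $B(0,\Lambda)$, where $\Lambda\ge\sqrt n$ is defined by $\Lambda^{1-2\theta}=n^{1/2+\theta}$. For $\x$ in this ball, write $h=f_0(\x)$, $p=\max\{0,F(\x)+\frac12\}$ and $d=\dist(\x,B(0,\sqrt n))\le\sqrt{h/n}$. Project $\x$ onto $B(0,\sqrt n)$, and then move toward $\x^\circ$ by the fraction $\min\{1,2(p+d)\}$. Since $F$ is convex and $1$-Lipschitz, the resulting point lies in $Z$. Hence
\[
\dist(\x,Z)\le d+2\sqrt n\min\{1,2(p+d)\}.
\]
If $h\le1/2$, then $p\le\sqrt{2h}$, and the right side is at most $11\sqrt{nh}\le11\sqrt n\,h^\theta$. If $h>1/2$, then $d\le\Lambda^{1-2\theta}(h/n)^\theta=\sqrt n\,h^\theta$, and the right side is at most $4\sqrt n\,h^\theta$.

Finally, take $\Omega=B(0,1)$ and $f(\x)=f_0(\Lambda\x)/(n\Lambda^2)$, applying the construction to the rescaled queries. This $f$ is $15$-smooth and satisfies the HEB with constant $11\sqrt n\,(n\Lambda^2)^\theta/\Lambda=11$. The unit ball is $1$-strongly convex, so the problem is in $\mathcal P_\theta$. LO calls give no information, since $\Omega$ is fixed. The error of the output is at least $1/(72n\Lambda^2)=n^{-2/(1-2\theta)}/72$.
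\end{proof}

\section{Examples}
Theorem~\ref{thm:main} reaches the rate $1/t^4$ as soon as $\theta=1/4$. We close with a common class of problems that has this exponent:
\begin{align}\label{eqn:ex}
\min_{\x\in\Omega}f(\x)=\mathcal L(A\x),
\end{align}
where $\mathcal L$ is smooth and $\mu$-strongly convex, and $A$ is a nonzero matrix of any rank. Least squares is the case $\mathcal L(\z)=\|\z-\mathbf b\|^2$. When $A$ has a nontrivial kernel, $f$ is not strongly convex.

\begin{lemma}
Let $s_A$ be the smallest positive singular value of $A$. Problem \eqref{eqn:ex} satisfies the HEB with $\theta=1/4$ and $c=2\big(2/(\mu s_A^2\alpha^2)\big)^{1/4}$. No larger exponent holds for all such problems.
\end{lemma}
\begin{proof}
Fix $\x\in\Omega$ with error $h$, let $\x_*$ be its nearest minimizer, and put $d=\|\x-\x_*\|$. Strong convexity of $\mathcal L$ and optimality of $\x_*$ give $f(\y)-f_*\ge\frac\mu2\|A\y-A\x_*\|^2$ for all $\y\in\Omega$. Thus $\Omega_*=\Omega\cap\mathcal A$ with $\mathcal A=\x_*+\ker A$, and
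\[
p:=\dist(\x,\mathcal A)\le\sqrt{2h/\mu}\,/s_A.
\]
It suffices to show that $d\le2\sqrt{p/\alpha}$. If this fails, then $p/2<\alpha d^2/8$. The midpoint of $\x$ and $\x_*$ is at distance $p/2$ from $\mathcal A$, so by Definition~\ref{def:sc} its projection onto $\mathcal A$ lies in $\Omega_*$. Hence $d\le d/2+p/2$. But then $d\le p<\alpha d^2/4$, which contradicts $d\le2R\le4/\alpha$.

For the last claim, take $f(\x)=(x_1-1)^2$ on the unit disk. On the unit circle, $\|\x-\x_*\|^2=2(1-x_1)=2\sqrt{f(\x)}$.
\end{proof}

With this exponent, the theorem of \citet{xy18} guarantees the rate $O(1/t^{4/3})$ for \eqref{eqn:ex}. Algorithm~\ref{alg:main} attains $O(1/t^4)$ without knowing $\mu$ or $s_A$. This is optimal for the class, because the class contains the quadratics of Lemma~\ref{lem:pok}.

\begin{thebibliography}{99}
\bibitem[Xu(2022)]{xu22}
Yangyang Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. \emph{SIAM J. Optim.}, 32, 2022.
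\end{thebibliography}

\end{document}
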